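# Optimal Exploration of Non-Competitive Arms in Correlated Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Chaudhari, Joshi and Yağan introduced a bandit model in which upper bounds on conditional mean rewards are known. Their C-UCB algorithm pulls *non-competitive* arms $O(1)$ times, with a constant that is polynomial in the number of arms $K$ and diverges as the arm's *pseudo-gap* vanishes. We give an algorithm that pulls such an arm $k$ only
$$O\Big(\Delta_k^{-2}\big[1+\log(\Delta_k/\Delta_{\min})+\log\log(eK/\Delta_k)\big]\Big)$$
times in expectation. The bound does not involve the pseudo-gap, which may be zero, and no algorithm can improve its order in any one of $\Delta_k$, $\Delta_{\min}$ and $K$. Competitive arms are pulled at most at the KL-UCB rate. For finite reward alphabets, a variant has bounded regret on every instance with a unique best arm where a consistent algorithm can.

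## 1 Introduction

### 1.1 Background and Motivation

**Classical multi-armed bandits.** A player repeatedly pulls one of $K$ arms with unknown reward distributions. Without side information, a consistent algorithm typically pulls each sub-optimal arm $\Omega(\log T)$ times in $T$ rounds [2].

**Correlated multi-armed bandits.** Gupta et al. [1] give the player *pseudo-rewards*, which are functions satisfying $\mathbb E[R_k\mid R_j]\le s_{k,j}(R_j)$. Let $k^*$ be the optimal arm, with mean $\mu^*$. Let $\Delta_k$ be the sub-optimality gap of arm $k$, and $\Delta_{\min}$ the smallest positive gap. The *pseudo-gap* of arm $k$ is $\tilde\Delta_k=\mu^*-\mathbb E[s_{k,k^*}(R_{k^*})]$, and the arm is *non-competitive* if $\tilde\Delta_k>0$. Theorems 1 and 2 of [1] bound the expected pulls of arm $k$ under C-UCB by
$$O\Big(\frac{K^2}{\delta_k^2}\log\frac K{\delta_k}\Big)\ \text{ if }\tilde\Delta_k>0,\qquad\quad \frac{8\log T}{\Delta_k^2}+O\Big(\frac{K^3}{\Delta_{\min}^4}\Big)\ \text{ otherwise},\tag{1}$$
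where $\delta_k=\min\{\Delta_{\min},\tilde\Delta_k\}$.

This leaves open how many pulls a non-competitive arm really needs. Appendix F of [1] also asks for a practical algorithm with bounded regret whenever that is possible, since the pseudo-rewards can jointly rule out an arm with negative pseudo-gap.

### 1.2 An Illustrative Example

Suppose each user would click on at most one of two ads, so that $s_{1,2}(x)=s_{2,1}(x)=1-x$. Let the click probabilities be $\frac12+\delta$ and $\frac14$. Arm 2 has pseudo-gap $2\delta$, so (1) is of order $\delta^{-2}\log(1/\delta)$. At $\delta=0$ it becomes $\log T$. Our bound is an absolute constant for all $\delta\in[0,\frac14]$.

The reason is that a small error in the estimate of arm 1 can hide only a small advantage for arm 2. It suffices to explore arm 2 according to how large that advantage could be, relative to the sampling error.

### 1.3 Main Contributions and Organization

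**i) An algorithm with one clock per arm.** Our algorithm, C-CLOCK (Section 3), replaces the time $t$ in the confidence bound of each arm by a clock computed from the other arms' rewards.

**ii) Bounds free of the pseudo-gap.** Theorem 1 gives the bound in the abstract for every arm with $\tilde\Delta_k\ge0$. Theorem 2 lowers the coefficient of $\log T$ in (1) by a factor of at least 16.

**iii) Matching lower bounds.** Theorem 3 shows that the terms $\log\log(1/\Delta_k)$, $\log(1/\Delta_{\min})$ and $\log\log K$ are each necessary.

**iv) Bounded regret whenever possible.** Theorem 4 settles the statistical part of the question of [1] for finite alphabets, using linear programs. It also shows that the same statement fails for infinite alphabets.

Section 2 describes the model and earlier work. All proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Correlated Multi-Armed Bandit Model

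There are $K\ge2$ arms. Arm $j$ has a known closed alphabet $\mathcal R_j\subseteq[0,1]$. The pseudo-rewards $s_{k,j}:\mathcal R_j\to[0,1]$ are known and measurable, with $s_{j,j}(x)=x$.

Let $\mathcal P$ be the set of joint laws of $(R_1,\dots,R_K)$ under which $\mathbb E[R_k\mid R_j]\le s_{k,j}(R_j)$ almost surely for all $k,j$. Equivalently,
$$\mathbb E\big[h(R_j)\,(R_k-s_{k,j}(R_j))\big]\le0\quad\text{for all }k,j\text{ and all continuous }h\ge0.\tag{2}$$
Hence $\mathcal P$ is convex, and it is a polytope if the alphabets are finite. For $Q\in\mathcal P$, let $Q_j$ be the $j$-th marginal and $\mu_j(Q)$ its mean.

Reward vectors are i.i.d. from an unknown $P\in\mathcal P$. In each round the player observes only the pulled coordinate, and the horizon is unknown. Write $\mu_j=\mu_j(P)$ and $\Delta_j=\mu^*-\mu_j$. Let $n_j(t)$ be the number of pulls of arm $j$ in $t$ rounds, and $Reg(T)=\sum_j\Delta_jn_j(T)$. As in [1], the optimal arm is unique unless stated otherwise. An algorithm is *consistent* if $\mathbb E\,Reg(T)=o(T^\alpha)$ for all $\alpha>0$ and all $P\in\mathcal P$.

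We write $\lesssim$ for inequality up to a universal constant and $\mathrm{kl}$ for the Bernoulli divergence. Put
$$\operatorname{Log}x=1+\log\max\{x,1\},\qquad \operatorname{LL}(x)=\operatorname{Log}\operatorname{Log}x,$$
$$r(n)=\sqrt{\operatorname{LL}(n)/n},\qquad b(n)=\sqrt{2\operatorname{Log}(Kn)/n}.$$
For laws $p,q$ on $\mathcal R_j$, define
$$\|p-q\|_{k,j}=\max\Big\{\sup_x\big|p([0,x])-q([0,x])\big|,\ \Big|\int s_{k,j}\,d(p-q)\Big|\Big\}.$$
This distance is at least the difference between the means of $p$ and $q$.

### 2.2 Comparison with Structured Bandits

Treating $\mathcal P$ as a structure makes several general results applicable.

1. Lattimore and Munos [3] assume a margin $\epsilon$: arm $k^*$ is best in every model whose mean for that arm is within $\epsilon$ of $\mu^*$. Their regret bound has main term $\sum_k\Delta_k^{-1}\log(K/\min\{\epsilon,\Delta_{\min}\})$. They ask for a bound in terms of $\log(\Delta_k/\epsilon)$, as Bubeck et al. [4] obtained for known $\mu^*$. Theorem 1(c) gives a bound of this kind. The constant-regret bound of Tirinzoni et al. [5] needs the same margin. Theorem 1(a,b) needs none, and applies to one arm whether or not the others are competitive.

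2. Van Parys and Golrezaei [6] approach the Graves–Lai constant [7] for finite alphabets and convex structures with non-empty interior. They also obtain finite regret when the optimal arm's law rules out all other arms. In the cases they cover, the qualitative bounded-regret conclusion of Theorem 4(a) is therefore theirs. Our version holds arm by arm, needs no interior or regularity assumption, and comes with a finite-time bound.

3. Jun and Zhang [8] obtain bounded regret whenever possible for finite hypothesis classes, where a positive margin is then automatic.

## 3 The Proposed C-CLOCK Algorithm

### 3.1 Empirical Scores

Let $\hat P_{j,n}$ be the empirical law of the first $n$ rewards of arm $j$. Let $\hat\mu_{j,n}$ be its mean and $\hat\phi_{k,j,n}=\int s_{k,j}\,d\hat P_{j,n}$. A score measures how much better than arm $j$ arm $k$ could be, in units of the uncertainty about arm $j$.

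**Definition 1 (Scores).** The *simple score* is
$$\hat g_{k,j}(n)=\max\Big\{1,\ \frac{\hat\phi_{k,j,n}-\hat\mu_{j,n}}{r(n)}\Big\}.$$
The *joint score* uses all the pseudo-rewards:
$$\hat g_{k,j}(n)=\max\Big\{1,\ \sup_Q\frac{\mu_k(Q)-\mu_j(Q)}{\|Q_j-\hat P_{j,n}\|_{k,j}+r(n)}\Big\}.$$
The supremum is over $Q\in\mathcal P$ with $\|Q_j-\hat P_{j,n}\|_{k,j}\le b(n)$. If there is no such $Q$, the score is 1.

### 3.2 The C-CLOCK Algorithm

Fix one of the two scores, and let $f(u)=\log u+5\log\operatorname{Log}u$ for $u\ge1$. Pull each arm once. After round $t\ge K$, write $n_j=n_j(t)$ and $\hat\mu_j=\hat\mu_{j,n_j}$, and proceed as follows.

**Step 1: Find the significant arms.** Let $\mathcal S_t=\{j:n_j\ge t/K^2\}$.

**Step 2: Set the clocks.** For each arm $k$, let
$$\tau_k(t)=\max\Big\{1,\ \max_{j\in\mathcal S_t\setminus\{k\}}\min\Big\{\hat g_{k,j}(n_j)^2,\ \frac{n_j}{n_k}\Big\}\Big\}.$$

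**Step 3: Pull an arm with the largest index**
$$I_k(t)=\max\big\{q\in[\hat\mu_k,1]:\ n_k\,\mathrm{kl}(\hat\mu_k,q)\le f(\tau_k(t))+3\operatorname{LL}(n_k)\big\}.$$

**Remark 1 (Origins).** Step 1 adapts the significant set of [1]. Step 3 combines KL-UCB [9] with the iterated-logarithm width of lil'UCB [10]. Ratios of sample counts appear in the confidence levels of [11, 12]. Two-armed examples without a margin are considered in [3], where, as we recall, an iterated-logarithm test gives finite regret. The new ingredient is the use of the scores as clocks.

**Remark 2 (Computation).** The simple score requires only running averages. For finite alphabets the joint score is a linear-fractional program, and so reduces to a linear program. It has one variable per reward vector, so its size is exponential in $K$.

## 4 Regret Analysis and Bounds

### 4.1 Competitive Arms and Rivals

For $k\ne k^*$ and $Q\in\mathcal P$, put
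$$\gamma_k=\max\{0,-\tilde\Delta_k\},\qquad D_k(Q)=\mu_k(Q)-\mu_{k^*}(Q),\qquad d_k(Q)=\|Q_{k^*}-P_{k^*}\|_{k,k^*}.$$
Since $\mu_k(Q)\le\int s_{k,k^*}\,dQ_{k^*}$, we have
$$D_k(Q)\le\gamma_k+2d_k(Q).\tag{3}$$

**Definition 2 (Rival).** Arm $k$ is a *rival* if some $Q\in\mathcal P$ has $Q_{k^*}=P_{k^*}$ and $\mu_k(Q)>\mu^*$.

By (3), every rival has $\gamma_k>0$. The converse can fail.

### 4.2 Regret Bounds

Define
$$U_k=\frac{\operatorname{Log}(\Delta_k/\Delta_{\min})+\operatorname{LL}(K/\Delta_k)}{\Delta_k^2}.$$

**Theorem 1 (Expected Pulls of a Non-competitive Arm).** *For every $k\ne k^*$ and every $T$, C-CLOCK satisfies the following.*

*(a) With either score, if $\tilde\Delta_k\ge0$, then $\mathbb E\,n_k(T)\lesssim U_k$.*

*(b) With the joint score, if $L\ge1$ and $D_k\le L\,d_k$ on $\mathcal P$, then $\mathbb E\,n_k(T)\lesssim U_k+\Delta_k^{-2}\operatorname{Log}L$.*

*(c) With the joint score, if $\epsilon\in(0,1]$ and $D_k(Q)\le0$ whenever $d_k(Q)<\epsilon$, then $\mathbb E\,n_k(T)\lesssim U_k+\Delta_k^{-2}\operatorname{Log}(\Delta_k/\epsilon)$.*

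The algorithm is given neither $L$ nor $\epsilon$.

**Theorem 2 (Expected Pulls of a Competitive Arm).** *With either score, every $k\ne k^*$ satisfies*
$$\mathbb E\,n_k(T)\lesssim U_k+\frac{\operatorname{Log}\big(T\min\{\gamma_k,\Delta_k\}^2\big)}{\Delta_k^2}.\tag{4}$$
*Moreover, there is a universal $c$ such that, for $0<\eta<\Delta_k/2$,*
$$\mathbb E\,n_k(T)\le\frac{\log T+8\operatorname{LL}(T)}{\mathrm{kl}(\mu_k+\eta,\mu^*-\eta)}+\frac{c\operatorname{LL}(1/\eta)}{\eta^2}.\tag{5}$$
*Inequality (5) also holds when several arms are optimal, so C-CLOCK is consistent.*

Summing over the arms, and letting $\eta\to0$ after $T\to\infty$ in (5), gives the regret bound.

**Corollary 1 (Upper Bound on Expected Regret).** *With either score,*
$$\mathbb E\,Reg(T)\lesssim\sum_{k\ne k^*}\Delta_kU_k+\sum_{k:\gamma_k>0}\frac{\operatorname{Log}(T\min\{\gamma_k,\Delta_k\}^2)}{\Delta_k},$$
$$\limsup_{T\to\infty}\frac{\mathbb E\,Reg(T)}{\log T}\le\sum_{k:\gamma_k>0}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu^*)}\le\sum_{k:\gamma_k>0}\frac1{2\Delta_k}.$$

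### 4.3 Proof Sketch

**i) An underestimated optimal arm recovers.** The index of $k^*$ is at least $\mu^*$ whenever its clock reaches a random level $V$ of bounded mean. A sub-optimal arm $j$ gives $k^*$ a score of roughly $\Delta_j/r(n_j)$ or more. So pulling a bad arm raises the clock of $k^*$.

**ii) The optimal arm does not advance the clock of a non-competitive arm.** If $\tilde\Delta_k\ge0$, the score $\hat g_{k,k^*}(n)$ is bounded in $n$ by the law of the iterated logarithm.

**iii) Sub-optimal arms are significant only briefly.** A significant arm has a clock of order at most $K^2$. If it is sub-optimal, it therefore has at most about $\Delta_{\min}^{-2}\log K$ samples. Only the logarithm of this count enters the other indices.

### 4.4 Discussion on Regret Bounds

**Every term of $U_k$ is needed.** Fix any algorithm, possibly randomized, that is given $K$ and the pseudo-rewards. Let $F(\Delta,\epsilon,K)$ be the supremum of $\mathbb E\,n_k(\infty)$ over

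- all $K$-armed models with rewards in $\{0,1\}$,
- all instances with a unique optimal arm and $\Delta_{\min}\ge\epsilon$, and
- all arms $k$ with $\Delta_k\ge\Delta$ and $\tilde\Delta_k>0$.

By Theorem 1(a), C-CLOCK has $F(\Delta,\epsilon,K)\lesssim\Delta^{-2}[\operatorname{Log}(\Delta/\epsilon)+\operatorname{LL}(K/\Delta)]$.

**Theorem 3 (Lower Bounds for a Non-competitive Arm).** *Every algorithm satisfies:*

*(a) $\limsup_{\Delta\to0}\Delta^2F(\Delta,\Delta,2)/\operatorname{LL}(1/\Delta)>0$;*

*(b) $\liminf_{\epsilon\to0}F(\frac1{12},\epsilon,3)/\log(1/\epsilon)>0$;*

*(c) $F(\Delta,\Delta,K)\gtrsim\operatorname{LL}(K)/\Delta^2$ for all $\Delta\le\frac1{12}$ and all $K$ above a universal constant.*

**Structures with a margin.** The proof of Theorem 1(b,c) uses no property of $\mathcal P$ except $P\in\mathcal P$. For structured bandits with rewards in $[0,1]$ and the margin $\epsilon$ of [3], it gives
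$$\mathbb E\,Reg(T)\lesssim\sum_{k\ne k^*}\frac1{\Delta_k}\Big[\operatorname{Log}\frac{\Delta_k}{\min\{\epsilon,\Delta_{\min}\}}+\operatorname{LL}\Big(\frac K{\Delta_k}\Big)\Big].$$

**Bounded regret whenever possible.** For finite alphabets, rivals are the only obstruction to bounded regret.

**Theorem 4 (Bounded Regret).**

*(a) For finite alphabets, C-CLOCK with the joint score has $\mathbb E\,n_k(\infty)<\infty$ for every sub-optimal arm that is not a rival.*

*(b) For general alphabets and upper semicontinuous pseudo-rewards, the same holds for every arm $k$ such that $\mu_k(Q)<\mu^*$ for all $Q\in\mathcal P$ with $Q_{k^*}=P_{k^*}$.*

*(c) If there is a rival, every consistent algorithm has $\mathbb E\,Reg(T)=\Omega(\log T)$.*

*(d) There is a four-armed model with infinite alphabets and continuous pseudo-rewards in which no consistent algorithm has bounded regret on all instances without rivals.*

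Consider the binary example in Appendix F of [1], where $\mu_1=0.7$, $\mu_2=0.6$ and arm 2 is competitive. Its pseudo-rewards $s_{1,2}(0)=\frac34$ and $s_{1,2}(1)=\frac23$ force $\mu_2(Q)\le9-12\mu_1(Q)$. Hence $D_2(Q)\le13(0.7-\mu_1(Q))\le13\,d_2(Q)$, and Theorem 1(b) gives bounded regret.

## 5 Conclusion

A non-competitive arm can be handled at a cost that is independent of its pseudo-gap and doubly logarithmic in the number of arms. Three questions remain.

**Joint tightness.** Theorem 3 varies one parameter at a time and concerns the pulls of a single arm. We do not claim that Corollary 1 is optimal on every instance.

**Pre-log constants.** When rivals exist, our coefficient of $\log T$ can exceed the Graves–Lai constant.

**Computation.** We do not know whether Theorem 1(b) can be attained in time polynomial in $K$ per round.

## References

1. S. Gupta, S. Chaudhari, G. Joshi, O. Yağan. Multi-armed bandits with correlated arms. arXiv:1911.03959.
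2. T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
3. T. Lattimore, R. Munos. Bounded regret for finite-armed structured bandits. *NIPS*, 2014.
4. S. Bubeck, V. Perchet, P. Rigollet. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.
5. A. Tirinzoni, A. Lazaric, M. Restelli. A novel confidence-based algorithm for structured bandits. *AISTATS*, 2020.
6. B. Van Parys, N. Golrezaei. Optimal learning for structured bandits. *Management Science*, 2024.
7. T. L. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
8. K.-S. Jun, C. Zhang. Crush optimism with pessimism: structured bandits beyond asymptotic optimality. *NeurIPS*, 2020.
9. A. Garivier, O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.
10. K. Jamieson, M. Malloy, R. Nowak, S. Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. *COLT*, 2014.
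11. T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, 1987.
12. T. Lattimore. Refining the confidence level for optimistic bandit strategies. *JMLR*, 2018.
13. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
14. A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.
15. R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.

## Appendix A. Standard Results from Previous Works

Only one coordinate is observed per round. We may therefore assume that the $n$-th pull of arm $j$ reveals the $n$-th entry of an i.i.d. *stack* with law $P_j$, and that the stacks are independent.

**Fact 1 (Hoeffding's inequality combined with [13]).** $\Pr(\|\hat P_{j,n}-P_j\|_{k,j}>x)\le4e^{-2nx^2}$.

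**Fact 2 (Maximal Chernoff bound; see [9]).** For $a,z>0$,
$$\Pr\big(\exists n\ge a:\ \hat\mu_{j,n}<\mu_j,\ \mathrm{kl}(\hat\mu_{j,n},\mu_j)>z\big)\le e^{-az}.$$

**Fact 3 (Change of measure; see [14]).** For probability measures $\mathbb P,\mathbb Q$ and any event $E$,
$$\mathbb P(E)\log\frac1{\mathbb Q(E)}\le\log2+\mathrm{KL}(\mathbb P\|\mathbb Q).$$
For the histories of $T$ rounds under instances $P$ and $Q$, the divergence is $\sum_j\mathbb E_P[n_j(T)]\,\mathrm{KL}(P_j\|Q_j)$.

Both $h=\operatorname{Log}$ and $h=\operatorname{LL}$ satisfy $h(xy)\le h(x)+h(y)$ and $h(xy)\le h(x)h(y)$. Put $\psi(x)=x\operatorname{LL}(x)$. For $x,y\ge1$ we have $\psi(xy)\le\psi(x)\psi(y)$ and $\psi(x)\le x^2$.

**Lemma 1.** *If $y\ge1$, $\eta\in(0,1]$ and $\eta\le y\,r(n)$, then $n\le2\psi(y^2)\psi(\eta^{-2})$.*

*Proof.* Let $A=y^2/\eta^2$. Then $n\le A\operatorname{LL}(n)\le2A\sqrt n$, so $n\le4A^2$. Therefore $n\le A\operatorname{LL}(4A^2)\le A(1+\operatorname{LL}(A))\le2\psi(A)$. ∎

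## Appendix B. Intermediate Results for C-CLOCK

In this appendix $k^*$ is any fixed optimal arm, and ties are allowed. The subscript $*$ stands for $k^*$. Define the following functions of the stacks.

- $W_{k,j}=1+2\sup_n\|\hat P_{j,n}-P_j\|_{k,j}/r(n)$, and $W_j=W_{*,j}$. Thus $|\hat\mu_{j,n}-\mu_j|\le W_j\,r(n)$ for all $n$.
- $N$ is the largest $n$ for which $\|\hat P_{j,n}-P_j\|_{k,j}>b(n)$ for some $k,j$. If there is none, $N=1$.
- $V$ is the least $u\ge1$ such that $n\,\mathrm{kl}(\hat\mu_{*,n},\mu^*)\le f(u)+3\operatorname{LL}(n)$ for all $n$ with $\hat\mu_{*,n}<\mu^*$.
- $Y_j=N+2\psi(4VW_j^2)$ and $Z_k=Y_k+Y_*+\frac1K\sum_jY_j$.

By the definition of $V$,
$$\tau_*(t)\ge V\quad\Longrightarrow\quad I_*(t)\ge\mu^*.\tag{6}$$

**Lemma 2.** *There is a universal $c_0$ with $\mathbb E\exp(W_{k,j}^2/c_0)\le c_0$. Also $\mathbb EN\lesssim1$, $\mathbb EZ_k\lesssim1$ and $\mathbb E\operatorname{Log}\max_jZ_j\lesssim\operatorname{LL}(K)$.*

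*Proof.* **The variables $W$.** The process $M_n=n\|\hat P_{j,n}-P_j\|_{k,j}$ is a countable supremum of absolute values of martingales, so it is a submartingale. Fact 1 gives $\mathbb Ee^{M_m^2/m}\le5$. By Doob's inequality, $\Pr(\max_{n\le m}M_n>y)\le5e^{-y^2/m}$. Applying this to each block $[2^i,2^{i+1})$ gives, for $x\ge2$,
$$\Pr(W_{k,j}>1+2x)\le\sum_{i\ge0}5e^{-x^2/2}(1+i\log2)^{-x^2/2}\lesssim e^{-x^2/2}.$$
This proves the first claim.

**The variable $N$.** By Fact 1 and a union bound over the $K^2$ pairs, a violation at $n$ has probability at most $n^{-4}$. So $\mathbb EN\le1+\sum_nn^{-3}$.

**The variable $V$.** Fix $u\ge1$ and put $y_i=f(u)+3\operatorname{LL}(2^i)$. Split $[2^i,2^{i+1})$ into $\lceil y_i\rceil$ intervals $[a,a')$ of equal length. Each has $a'/a\le1+1/y_i$.

If the condition defining $V$ fails at level $u$ for some $n\in[a,a')$, then $\hat\mu_{*,n}<\mu^*$ and $\mathrm{kl}(\hat\mu_{*,n},\mu^*)>y_i/a'$. By Fact 2, this has probability at most $e^{-y_ia/a'}\le e^{1-y_i}$. Hence
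$$\Pr(V>u)\le\sum_{i\ge0}(y_i+1)e^{1-y_i}\lesssim(1+f(u))e^{-f(u)}\lesssim\frac1{u\operatorname{Log}^4u}.$$
Integrating gives $\mathbb E[V\operatorname{Log}^2V]\lesssim1$.

**The variables $Z$.** We have $\psi(4VW_j^2)\lesssim\psi(V)\psi(W_j^2)$. If $W_j^2\le3c_0\operatorname{Log}V$, this product is $\lesssim V\operatorname{LL}(V)^2\operatorname{Log}V\lesssim V\operatorname{Log}^2V$. Otherwise $V\le e^{W_j^2/(3c_0)}$, and the product is at most $V^2W_j^4\lesssim e^{W_j^2/c_0}$. So $\mathbb EY_j\lesssim1$ and $\mathbb EZ_k\lesssim1$.

Finally,
$$\operatorname{Log}\max_jZ_j\lesssim\operatorname{Log}N+\operatorname{Log}V+\operatorname{Log}\max_jW_j^2.$$
Jensen's inequality gives $\mathbb E\max_jW_j^2\le c_0\log(c_0K)$. A second application gives $\mathbb E\operatorname{Log}\max_jW_j^2\lesssim\operatorname{LL}(K)$. ∎

For the simple score, put $g_k(n)=\max\{1,\gamma_k/r(n)\}$. For the joint score, put
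$$g_k(n)=\max\Big\{1,\ \sup_{Q\in\mathcal P:\ d_k(Q)\le2b(n)}\frac{D_k(Q)}{d_k(Q)+r(n)}\Big\}.$$

**Lemma 3.** *For either score, all $n>N$ and all $j,k\ne k^*$,*
$$\Delta_j\le W_j\,\hat g_{*,j}(n)\,r(n),\qquad\hat g_{k,*}(n)\le W_{k,*}\,g_k(n).$$

*Proof.* Consider the simple score. For any pair $(k,j)$, the quantity $\hat\phi_{k,j,n}-\hat\mu_{j,n}$ is within $(W_{k,j}-1)r(n)$ of $\mathbb E[s_{k,j}(R_j)]-\mu_j$. The latter is at least $\Delta_j$ for the pair $(k^*,j)$ and at most $\gamma_k$ for the pair $(k,k^*)$. Both claims follow because $x+W-1\le xW$ for $x,W\ge1$.

Consider the joint score. Since $n>N$, the choice $Q=P$ is admissible for the pair $(k^*,j)$. Its denominator is at most $W_jr(n)$, which gives the first claim. For the second, the triangle inequality shows that every $Q$ admissible for $(k,k^*)$ has $d_k(Q)\le2b(n)$ and
$$d_k(Q)+r(n)\le W_{k,*}\big(\|Q_*-\hat P_{*,n}\|_{k,*}+r(n)\big).\qquad∎$$

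**Lemma 4.** *Let $\eta\in(0,1]$ and $t\ge K$. If $\max_iI_i(t)<\mu^*-\eta$, then $n_k(t)\le Z_k\,\psi(\eta^{-2})$ for every arm $k$.*

*Proof.* Since $\hat\mu_j\le I_j(t)$, every arm satisfies
$$\eta<\Delta_j+W_j\,r(n_j).\tag{7}$$
For $j=k^*$, Lemma 1 gives $n_*\le2\psi(W_*^2)\psi(\eta^{-2})$, and so $Vn_*\le Y_*\psi(\eta^{-2})$.

By (6), $\tau_*(t)<V$. Thus each $j\in\mathcal S_t\setminus\{k^*\}$ falls under one of three cases:

1. $n_j\le N$;
2. $n_j<Vn_*$;
3. $n_j>N$ and $\hat g_{*,j}(n_j)^2<V$.

In the third case, Lemma 3 and (7) give $\eta\le2W_j\sqrt V\,r(n_j)$, so $n_j\le Y_j\psi(\eta^{-2})$ by Lemma 1. Therefore
$$n_j\le(Y_j+Y_*)\,\psi(\eta^{-2})\quad\text{for all }j\in\mathcal S_t.$$
This proves the claim for $k\in\mathcal S_t$.

If $k\notin\mathcal S_t$, let $j$ be a most pulled arm. Then $n_j\ge t/K$, so $j\in\mathcal S_t$ and
$$n_k<\frac t{K^2}\le\frac{n_j}K\le\frac{Y_j+Y_*}K\,\psi(\eta^{-2})\le Z_k\,\psi(\eta^{-2}).\qquad∎$$

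**Lemma 5.** *If a sub-optimal arm $k$ is pulled in round $t+1>K$, then*
$$\Delta_k^2\,n_k(t+1)\lesssim Z_k\operatorname{LL}(1/\Delta_k)+\log\tau_k(t).$$

*Proof.* It suffices to bound $n=n_k(t)\ge1$. Arm $k$ has the largest index. If $I_k(t)<\mu^*-\Delta_k/2$, apply Lemma 4 with $\eta=\Delta_k/2$. Otherwise, Pinsker's inequality and $f(u)\le6\log u$ give
$$\frac{\Delta_k}2\le I_k(t)-\mu_k\le3W_k\,r(n)+\sqrt{\frac{3\log\tau_k(t)}n}.$$
So either $n\le48\Delta_k^{-2}\log\tau_k(t)$ or $\Delta_k\le12W_kr(n)$. In the second case, Lemma 1 gives $n\lesssim Y_k\psi(\Delta_k^{-2})$. ∎

## Appendix C. Regret Bounds for C-CLOCK

**Lemma 6.** *Let $H_k(T)=\max_{n\le T}\min\{g_k(n)^2,\ n\Delta_k^2\}$. If the optimal arm is unique, then for every $k\ne k^*$,*
$$\mathbb E\,n_k(T)\lesssim U_k+\Delta_k^{-2}\operatorname{Log}H_k(T).$$

*Proof.* Write $\bar Z=\max_jZ_j$. We first claim that every sub-optimal $j\in\mathcal S_t$ satisfies
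$$n_j(t)\lesssim M:=\Delta_{\min}^{-2}\operatorname{LL}(1/\Delta_{\min})\,\bar Z\operatorname{Log}K.\tag{8}$$
This is clear if $n_j(t)=1$. Otherwise let $t'+1\le t$ be the last round in which $j$ was pulled. Then $t'\ge K$ and $n_j(t')=n_j(t)-1\ge t/(2K^2)$. Hence $\tau_j(t')\le2K^2$, and Lemma 5 gives (8).

Now let $t+1\le T$ be the last round in which $k$ is pulled. If there is none, or $t<K$, or $n_k(t)<\Delta_k^{-2}$, then $n_k(T)\le2\Delta_k^{-2}$.

Otherwise $n_j(t)/n_k(t)\le n_j(t)\Delta_k^2$ for every $j$. By (8), the term of a sub-optimal arm in $\tau_k(t)$ is $\lesssim M\Delta_k^2$. The term of $k^*$ is at most $N$ if $n_*(t)\le N$. If $n_*(t)>N$, it is at most $W_{k,*}^2H_k(T)$ by Lemma 3. With Lemma 5, in all cases,
$$\Delta_k^2n_k(T)\lesssim Z_k\operatorname{LL}(1/\Delta_k)+\operatorname{Log}N+\operatorname{Log}W_{k,*}+\operatorname{Log}H_k(T)+\operatorname{Log}(M\Delta_k^2).$$
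Since $\operatorname{LL}(1/\Delta_{\min})\le\operatorname{LL}(1/\Delta_k)+\operatorname{Log}(\Delta_k/\Delta_{\min})$, we have
$$\operatorname{Log}(M\Delta_k^2)\lesssim\operatorname{Log}(\Delta_k/\Delta_{\min})+\operatorname{LL}(K/\Delta_k)+\operatorname{Log}\bar Z.$$
Take expectations and use Lemma 2. ∎

**Proof of Theorem 1(a) and of (4).** By (3) and $r(n)\ge n^{-1/2}$, both scores have $g_k(n)\le\max\{2,\gamma_k\sqrt n\}$. Thus $H_k(T)\le\max\{4,\ T\min\{\gamma_k,\Delta_k\}^2\}$, and Lemma 6 applies. ∎

**Proof of Theorem 1(b).** Here $g_k(n)\le L$, so $H_k(T)\le L^2$. ∎

**Proof of Theorem 1(c).** If $g_k(n)>1$, then $2b(n)\ge\epsilon$, that is, $n\le8\epsilon^{-2}\operatorname{Log}(Kn)$. This implies $n\lesssim\epsilon^{-2}\operatorname{Log}(K/\epsilon)$. So $H_k(T)\lesssim1+(\Delta_k/\epsilon)^2\operatorname{Log}(K/\epsilon)$, and
$$\operatorname{Log}H_k(T)\lesssim\operatorname{Log}(\Delta_k/\epsilon)+\operatorname{LL}(K/\Delta_k).\qquad∎$$

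**Proof of (5).** Suppose $k$ is pulled in round $t+1$, where $K\le t<T$. If $I_k(t)<\mu^*-\eta$, Lemma 4 gives $n_k(t)\le Z_k\psi(\eta^{-2})$. If $\hat\mu_k>\mu_k+\eta$, Lemma 1 gives the same bound. In the remaining case, since $\tau_k(t)\le T$,
$$n_k(t)\,\mathrm{kl}(\mu_k+\eta,\mu^*-\eta)\le f(T)+3\operatorname{LL}(T)\le\log T+8\operatorname{LL}(T).$$
Apply this to the last pull of $k$ and take expectations. Uniqueness of the optimal arm was not used. ∎

## Appendix D. Lower Bounds

All instances here have Bernoulli arms with means in $[\frac14,\frac34]$, where $\mathrm{kl}(p,q)\le6(p-q)^2$. Suppose an event $E$ depends only on the algorithm's randomness and the first $m_j$ entries of each stack $j$. For instances $A$ and $B$, Fact 3 gives
$$\mathbb P_A(E)\log\frac1{\mathbb P_B(E)}\le\log2+6\sum_jm_j\big(\mu_j(A)-\mu_j(B)\big)^2.\tag{9}$$
A stack with the same mean under $A$ and $B$ contributes zero, even if $m_j=\infty$.

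We may assume that the values of $F$ used below are finite. Otherwise the claims follow from the monotonicity of $F$ in its first two arguments.

**Proof of Theorem 3(a).** We use disjoint scales, in the manner of Farrell's lower bound for sequential tests [15]. Take the model of Section 1.2. Any means with $\mu_1+\mu_2\le1$ are realized by a law with $R_1R_2=0$.

Let $F_0=F(\frac14,\frac14,2)$, and let $A$ have means $(\frac12,\frac14)$. At means $(\frac12+\delta,\frac14)$ with $\delta>0$, we have $\mathbb E\,n_2(T)\le F_0$. Letting $\delta\to0$ for fixed $T$ shows that $\mathbb E_A\,n_2(\infty)\le F_0$.

Put $m=\lceil2F_0\rceil$. Let $\sigma$ be the number of pulls of arm 1 before the $(m+1)$-st pull of arm 2, with $\sigma=\infty$ if that pull never occurs. Then $\mathbb P_A(\sigma=\infty)\ge\frac12$. For an integer $a$, the event $\{\sigma\ge a\}$ depends on at most $a$ entries of stack 1 and $m$ entries of stack 2.

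Let $B_\delta$ have means $(\frac12-\delta,\frac12+\delta)$, and put $a=\lceil\delta^{-2}\rceil$. By (9), $\mathbb P_{B_\delta}(\sigma\ge a)\ge p$ for some $p>0$ depending only on $m$.

Under $B_\delta$, arm 1 has gap and pseudo-gap $2\delta$, so $\mathbb E_{B_\delta}\sigma\le F(2\delta,2\delta,2)$. Put $a'=a+\lceil2F(2\delta,2\delta,2)/p\rceil$ and $E_\delta=\{a\le\sigma<a'\}$. Markov's inequality gives $\mathbb P_{B_\delta}(E_\delta)\ge p/2$.

Suppose (a) fails, so that $a'\delta^2=o(\operatorname{LL}(1/\delta))$. Applying (9) in the other direction gives
$$\frac p2\log\frac1{\mathbb P_A(E_\delta)}\le\log2+6a'\delta^2+\frac{3m}2=o(\operatorname{LL}(1/\delta)).$$
Hence $\mathbb P_A(E_\delta)\ge(\operatorname{Log}(1/\delta))^{-1/2}$ for small $\delta$. For $\delta_i=e^{-i^2}$ and large $i$, the events $E_{\delta_i}$ are disjoint and have probabilities at least $(1+i^2)^{-1/2}$. These sum to infinity, a contradiction. ∎

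**A model for parts (b) and (c).** Let $\Delta\le\frac1{12}$, and set
$$s_{1,2}(x)=1-x,\qquad s_{2,j}\equiv\tfrac12+\Delta,\qquad s_{j,1}\equiv\tfrac12+2\Delta\qquad(j\ge3).$$
All other pseudo-rewards between distinct arms equal 1. A vector $(x_1,\dots,x_K)$ denotes the instance with means $\frac12+\Delta x_i$ in which $R_1R_2=0$ and $(R_1,R_2),R_3,\dots,R_K$ are independent. It lies in $\mathcal P$ if $x_1+x_2\le0$, $x_2\le1$, and $x_j\le2$ for $j\ge3$.

**Proof of Theorem 3(b).** Take $K=3$, $\Delta=\frac1{12}$ and $\theta=\epsilon/\Delta\le1$. Consider these instances.

| Instance | Optimal arm | A non-competitive arm | $\Delta_{\min}$ |
|---|---|---|---|
| $A=(-1,-1,1+\theta)$ | 3 | 2 | $\ge\Delta$ |
| $B=(-1,1,1-\theta)$ | 2 | 1, with gap $2\Delta$ | $\epsilon$ |
| $C=(3,-3,1+\theta)$ | 1 | 3 | $\ge\Delta$ |

Put $F_0=F(\Delta,\Delta,3)$, $m=\lceil4F_0\rceil$, $T=\lfloor\epsilon^{-2}\rfloor$ and $\ell=\lfloor\frac14\log T\rfloor$. Let $E=\{n_1(T)\le\ell,\ n_2(T)\le m\}$.

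Markov's inequality for $n_3(T)$ gives $\mathbb P_C(E)\le F_0/(T-\ell-m)$. By (9),
$$\mathbb P_A(E)\,\big(\log T-O(1)\big)\le\log2+\tfrac23\ell+\tfrac16m.$$
So $\mathbb P_A(E)\le\frac14$ for small $\epsilon$. Also $\mathbb P_A(n_2(T)>m)\le\frac14$. Therefore $E'=\{n_1(T)>\ell,\ n_2(T)\le m\}$ has $\mathbb P_A(E')\ge\frac12$.

Apply (9) to $E'$ with instances $A$ and $B$. The right side is at most $\log2+m/6+24$. So $\mathbb P_B(E')\ge p$ for some $p>0$ independent of $\epsilon$, and $F(\Delta,\epsilon,3)\ge p\ell$. ∎

**Proof of Theorem 3(c).** Among many arms, some sub-optimal arm looks optimal for about $\Delta^{-2}\log K$ samples. We make this precise by the standard second-moment method.

Let $B=(-1,1,0,\dots,0)$. For $j\ge3$, obtain $A_j$ from $B$ by setting $x_j=2$. Obtain $C_j$ from $A_j$ by setting $(x_1,x_2)=(3,-3)$. All these instances have $\Delta_{\min}=\Delta$. Arm 1 is non-competitive under $B$, arm 2 is non-competitive under $A_j$, and all arms $i\ge3$ are non-competitive under $C_j$.

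Write $F=F(\Delta,\Delta,K)$, $m=\lfloor8F\rfloor+1$ and $a=\lfloor\log(K-2)/(32\Delta^2)\rfloor$. Then $\mathbb P_B(n_1(\infty)\le m)\ge\frac78$.

Let $\mathbb Q_j$ be the law of the stacks obtained from $B$ by giving the first $a$ entries of stack $j$ the mean $\frac12+2\Delta$. Under $B$, the likelihood ratios $d\mathbb Q_j/d\mathbb P_B$ are independent, with mean 1 and second moment $(1+16\Delta^2)^a\le\sqrt{K-2}$. Their average has variance at most $(K-2)^{-1/2}$. So for large $K$, some $j$ has $\mathbb Q_j(n_1(\infty)\le m)\ge\frac34$. Fix this $j$.

Let $E$ be the event that arms 1 and 2 are each pulled at most $m$ times before the $a$-th pull of arm $j$. If that pull never occurs, count over the whole run. Until that pull, the run has the same law under $\mathbb Q_j$ and $A_j$. Since $\mathbb P_{A_j}(n_2(\infty)>m)\le\frac18$, we get $\mathbb P_{A_j}(E)\ge\frac58$.

On $E$, either $n_j(\infty)\ge a$ or some arm $i\ge3$ is pulled infinitely often. Under $C_j$ the second possibility has probability zero, so $\mathbb P_{C_j}(E)\le F/a\le m/a$.

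The event $E$ depends on only the first $m$ entries of stacks 1 and 2, and the other stacks have the same law under $A_j$ and $C_j$. By (9),
$$\tfrac58\log\frac{a\Delta^2}{m\Delta^2}\le\log2+192\,m\Delta^2.$$
Thus $\log(a\Delta^2)\lesssim1+m\Delta^2$. Since $a\Delta^2\ge\frac1{32}\log(K-2)-1$ and $m\le8F+1$, we obtain $F\gtrsim\operatorname{LL}(K)/\Delta^2$ for large $K$. ∎

## Appendix E. Bounded Regret Whenever Possible

**Proof of Theorem 4(a).** The set $\{(Q,y):Q\in\mathcal P,\ d_k(Q)\le y\le1\}$ is a polytope. Let $y_0$ be the smallest positive $y$-coordinate of a vertex.

At a vertex with $y=0$, we have $Q_{k^*}=P_{k^*}$, so $D_k(Q)\le0$ because $k$ is not a rival. At every other vertex, $D_k(Q)\le1\le y/y_0$. By linearity, $D_k(Q)\le y/y_0$ on the whole polytope. Taking $y=d_k(Q)$ shows that Theorem 1(b) applies with $L=1/y_0$. ∎

**Proof of Theorem 4(b).** The integrands in (2) are bounded and lower semicontinuous. So $\mathcal P$ is weakly closed, and hence weakly compact.

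Suppose the hypothesis of Theorem 1(c) fails for every $\epsilon$. Then there are $Q^n\in\mathcal P$ with $d_k(Q^n)\to0$ and $D_k(Q^n)>0$. A weak limit point $Q$ has $Q_{k^*}=P_{k^*}$ and $\mu_k(Q)\ge\mu^*$, contrary to the assumption. ∎

**Proof of Theorem 4(c).** This is the argument of [2, 7]. Let $Q$ witness a rival. For small $\theta>0$, so does $Q'=\theta P+(1-\theta)Q\in\mathcal P$. We have $Q'_{k^*}=P_{k^*}$ and $\mathrm{KL}(P_j\|Q'_j)\le\log(1/\theta)$ for all $j$.

By consistency, the event $\{n_{k^*}(T)\ge T/2\}$ has probability tending to 1 under $P$, and probability at most $T^{-1+o(1)}$ under $Q'$. Fact 3 gives
$$\log(1/\theta)\,\mathbb E_P[T-n_{k^*}(T)]\ge(1-o(1))\log T.\qquad∎$$

**Proof of Theorem 4(d).** Let $v_i=4^{-i-1}$ for $i\ge0$, and take
$$\mathcal R_1=[0,1],\quad\mathcal R_2=\{0,\tfrac12,1\},\quad\mathcal R_3=\{0\}\cup\{v_i:i\text{ even}\},\quad\mathcal R_4=\{0\}\cup\{v_i:i\text{ odd}\}.$$
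For $z\le v_2$ in the relevant alphabet, set $s_{4,3}(z)=3z$, $s_{3,4}(z)=3z$ and $s_{1,3}(z)=z$. Set $s_{3,2}(1)=v_2$. All other values between distinct arms equal 1. These functions are continuous on their alphabets.

Let $X$ be the set of laws on $(0,1]$ with mean $\frac12$. It is complete in total variation. To $p\in X$ associate the instance with $R_1\sim p$ and $(R_2,R_3,R_4)=(0,v_0,v_1)$. Arm 1 is uniquely optimal, and only arm 2 can be a rival.

*A dense $G_\delta$ set of instances has no rival.* Suppose $Q$ witnesses that arm 2 is a rival, so that $Q(R_2=1)>0$. Let $q_i=Q(R_3\le v_i)$ for even $i$, and $q_i=Q(R_4\le v_i)$ for odd $i$. Markov's inequality, applied to each pseudo-reward constraint in turn, gives
$$q_2>0,\qquad q_{i+1}\ge q_i/4\ \ (i\ge2),\qquad p((0,2v_i])\ge q_i/2\ \ (i\ge2\text{ even}).$$
So there is no rival on the set
$$X_0=\Big\{p\in X:\ \inf_{i\ge2\text{ even}}p((0,2v_i])/v_i=0\Big\}.$$
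This is a $G_\delta$ set. It is dense because it contains every law in $X$ supported away from 0.

*Instances with a rival are also dense.* Define $Q^\circ$ as follows. Draw $i\ge1$ with probability $2^{-i}$, let $\{R_3,R_4\}=\{v_i,v_{i+1}\}$ according to parity, and set $R_1=R_3$ and $R_2=1$. Given that one of $R_3,R_4$ equals $v_i$ with $i\ge2$, the other has mean $\frac23\cdot4v_i+\frac13\cdot\frac{v_i}4\le3v_i$. The remaining constraints are immediate, so $Q^\circ\in\mathcal P$.

Suppose $p=\theta Q_1^\circ+(1-\theta)p'$ for some $\theta>0$ and some law $p'$. Then
$$\theta Q^\circ+(1-\theta)\,p'\otimes\delta_{(1/2,\,v_0,\,v_1)}$$
lies in $\mathcal P$ and witnesses that arm 2 is a rival. Some mixture of $Q_1^\circ$ and $\delta_1$ lies in $X$. Mixing a small amount of it into any element of $X$ gives a law of the required form, so such laws are dense.

*Conclusion.* Fix a consistent algorithm. For each $T$, its expected regret is continuous in $p$. Hence each set $\{p:\sup_T\mathbb E\,Reg(T)\le m\}$, $m\in\mathbb N$, is closed. By part (c) and the density of instances with a rival, each has empty interior. By Baire's theorem, their union cannot contain $X_0$. ∎
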